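# CeDiSC: The Sharp Threshold for Differential Spectral Clustering of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Groups of features whose correlations change between conditions are usually buried under unknown correlations that the conditions share. We determine how many samples are needed to find such a change. The data are Gaussian, the shared covariance has an arbitrary spectrum, the conditions differ by matrices of any fixed rank, and the features may outnumber the samples. The critical sample size is the point at which the spectral radius of an explicit small matrix crosses one. Above it, a polynomial-time spectral method that knows no model parameter finds a differential direction and exactly recovers moderately small groups. Below it, no estimator finds a differential direction in a randomly rotated feature basis, even if it knows all the other parameters.

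## 1 Introduction

Genes, pixels and brain regions are often recorded under several conditions in order to learn which of them act together in only one. Most of the dependence among such features is common to all the conditions. This common part is unknown and high-dimensional, and it must be removed using the same samples that carry the signal.

Sristi, Mishne and Jaffe [1] proposed DiSC for this task. It builds one feature graph per condition and multiplies the random walk matrix of one graph by a projection away from the leading eigenvectors of the other. Their guarantee concerns two block models with independent edges. It does not relate recovery to the number of samples, and they list the choice of how many eigenvectors to remove as a limitation. Contrastive PCA [2] and its generalized eigenvalue variants [3] face a similar choice. Recent analyses [4, 5] treat particular estimators in spiked models.

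Sharp thresholds are known when the background is given [6, 7, 8]. For an unknown background, the closest results concern the generalized eigenvalues of two sample covariances. Nadakuditi and Silverstein [9] located their phase transition. Johnstone and Onatski [10] proved that, for a rank-one difference and fewer features than samples, no test based on these eigenvalues is consistent below it. These statistics discard the spectrum of the background, so they leave open what other methods can do. Other recent thresholds concern several views with white noise [11, 12], or a single matrix with rotationally invariant noise [13].

Our contributions are: 1) an explicit threshold for any shared spectrum, any number of conditions and any fixed rank; 2) an adaptive method, CeDiSC (centred DiSC), that attains it; and 3) a matching lower bound for all estimators. The threshold of [9, 10] is an upper bound on ours, and can exceed it by an arbitrarily large factor.

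Several ideas are borrowed. Multiplying two filters comes from [1], and taking powers of a centred product is analogous to non-backtracking methods for block models [14]. Filters built from the density of a signal's spectral measure appear in [13]. The factorization in Lemma 4 is a form of conditional freeness for rotations that fix a subspace [15], and its norm bound follows the free Haagerup inequality [16].

Section 2 gives the model and Section 3 the method and the main theorem. Section 4 computes examples, and Section 5 discusses limitations. The lemmas are proved in the appendix.

## 2 Problem formulation

We observe $M\ge2$ independent datasets $X^m\in\mathbb R^{n_m\times p}$. The rows of $X^m$ are independent $N(0,\Sigma_m)$ vectors. Stack the datasets into $X\in\mathbb R^{N\times p}$, and let $\Pi_m$ project $\mathbb R^N$ onto the coordinates of dataset $m$. We let $p\to\infty$ with $N/p\to\alpha\in(0,\infty)$ and $n_m/N\to q_m>0$.

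The shared covariance is $\Sigma=\sum_m q_m\Sigma_m$. The conditions differ on a subspace of fixed dimension $k$:
$$\Sigma_m=\Sigma+V(T_m-I)V^T,\qquad V^T\Sigma^{-1}V=I_k,\qquad \sum_m q_mT_m=I. \tag{1}$$
Any differences of bounded rank can be written in this form. A group that becomes correlated gives $k=1$, and a group that splits in two gives $k=2$. Put $U=\Sigma^{-1/2}V$. We make two assumptions.

**(A1)** $\Sigma\succeq\sigma_0I$ for a constant $\sigma_0>0$, and $\|V\|$ is bounded. The $T_m$ converge to positive definite limits, denoted by the same letters, and no nonzero vector is fixed by all these limits.

**(A2)** The spectral distribution of $\Sigma$ converges weakly to a probability measure $H$. The matrix-valued measures $J\mapsto U^T1_J(\Sigma)U$ converge weakly to a measure $\nu$ of total mass $I$.

There is no upper bound on $\Sigma$, so it may contain strong shared clusters. We write $\mathbb P$ for the law of $X$, and $\mathbb Q$ for its law when all rows have covariance $\Sigma$.

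The *contrast* of a nonzero $f\in\mathbb R^p$ is
$$\Delta(f)=\max_{m,m'}\frac{f^T\Sigma_mf}{f^T\Sigma_{m'}f}-1 .$$
Our goal is to compute a vector whose contrast stays away from zero, so that the meta-feature $Xf$ separates the conditions.

The *randomly rotated instance* replaces every $\Sigma_m$ by $O\Sigma_mO^T$, for one unobserved Haar orthogonal matrix $O$. An estimator is *equivariant* if rotating the features rotates its output. Such an estimator, for example PCA, contrastive PCA or a ridge-regularized generalized eigenvector, performs equally on the original and rotated instances. A test $\psi(X)\in[0,1]$ is *invariant* if it depends only on $XX^T$.

Throughout, w.h.p. means with probability tending to one, and limits of random quantities are in probability. We write $\operatorname{spr}$ for the spectral radius and $\|\cdot\|_1$ for the nuclear norm.

## 3 CeDiSC

### 3.1 A likelihood perspective

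Let $G=XX^T/N$. Its limiting spectral distribution $\mu$ has Stieltjes transform $g(z)=\int(x-z)^{-1}d\mu(x)$, which solves the Marchenko–Pastur equation
$$z=-\frac1{g}+\frac1\alpha\int\frac{\sigma\,dH(\sigma)}{1+\sigma g}. \tag{2}$$
The function $g$ has boundary values on $(0,\infty)$. Let $\mathcal D=\{x>0:\operatorname{Im}g(x)>0\}$, and define the $k\times k$ matrix
$$r(x)=\int\frac{d\nu(\sigma)}{|1+\sigma g(x)|^2}\quad(x\in\mathcal D),\qquad r(x)=0\quad(x\notin\mathcal D).$$
If $\int r\,d\mu=I$ and $r\in L^2(\mu)$, set
$$\rho(\alpha)=\operatorname{spr}\Big(\sum_m q_m(T_m-I)^{\otimes2}\cdot\int (r-I)^{\otimes2}\,d\mu\Big). \tag{3}$$
Otherwise set $\rho(\alpha)=\infty$. For $k=1$, formula (3) is a product of two variances: $\rho=\operatorname{Var}_q(T)\operatorname{Var}_\mu(r)$.

The following motivation is not used as a proof. Consider the hidden scores $X\Sigma^{-1}V$. They have covariance $T_m$ on the samples of condition $m$. They also behave as if they had covariance $r(\lambda)$ along an eigenvector of $G$ with eigenvalue $\lambda$. Treating both descriptions as Gaussian and integrating out the scores gives the likelihood ratio $\det(I-\mathbf a\mathbf b)^{-1/2}$, where $\mathbf a$ is built from $T-I$ and $\mathbf b$ from $r-I$. This points to the powers of $\mathbf a\mathbf b$. Their noise grows at rate $\sqrt\rho$ and their signal at rate $\rho$.

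### 3.2 Spectral approach for extracting differential groups

Let $a=(a_1,\dots,a_M)$ be symmetric $d\times d$ matrices. Let $b$ be a function on $[0,\infty)$ whose values are such matrices, constant on the cells $I_j$ of a finite partition. With $P_j=1_{I_j}(G)$, define operators on $\mathbb R^d\otimes\mathbb R^N$:
$$\mathbf a=\sum_m a_m\otimes\Pi_m,\qquad \mathbf b=\sum_j b_j\otimes P_j,\qquad \mathbf B=\mathbf a\mathbf b. \tag{4}$$

The best $a$ and $b$ are unknown, so we try a slowly growing list. Fix a computable enumeration of all quadruples $(d,\ell,a,b)$ with $\ell\ge1$, rational entries, and cells $\{0\},(0,x_1],\dots,(x_t,\infty)$ with rational endpoints. Allowing repetitions, arrange that the $i$-th quadruple has $d,\ell,t\le i$.

**Algorithm 1 (CeDiSC).** Input: the datasets. Output: a vector $\hat f$ and a feature set $\hat S$.

1. Set aside two batches of $n'=\lceil N/\log N\rceil$ rows from each dataset. Below, $X$ and $G$ refer to the remaining rows, and $R=(G+I)^{-1}$.
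2. For each of the first $\lceil\log N\rceil$ quadruples, subtract from $a$ its average over the samples and from $b$ its average over the eigenvalues of $G$. Form $\mathbf B$.
3. Cut the $\lceil\log N\rceil$ leading left singular vectors of each $\mathbf B^\ell$ into their $d$ blocks. Let $\mathcal E\subset\mathbb R^N$ be the span of all these blocks.
4. Form the feature subspace $\mathcal F=X^TR\sum_m\Pi_m(\mathcal E+R\mathcal E)$.
5. With sample covariances from the first batch, maximize $f^T\hat\Sigma_mf/f^T\hat\Sigma_{m'}f$ over $f\in\mathcal F$ and pairs $(m,m')$. Call the maximizer $\hat f$.
6. With the same pair and the second batch, compute $\hat h=(\hat\Sigma_m-\hat\Sigma_{m'})\hat f$. Sort the $|\hat h_i|$, and let $\hat S$ be the features above the largest gap.

The algorithm uses polynomially many standard matrix operations, and $\hat f$ is equivariant.

### 3.3 The sharp threshold

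The analysis has three steps.

**Step 1:** The algorithm succeeds whenever $\rho>1$.

**Lemma 1.** *If $\rho(\alpha)>1$, there is $\eta>0$ such that $\Delta(\hat f)\ge\eta$ w.h.p.*

**Step 2:** When $\rho\le1$, the conditions cannot be told apart at an exponentially small level.

**Lemma 2.** *If $\rho(\alpha)\le1$, then for every $\eta>0$, every sequence of invariant tests with $\mathbb E_{\mathbb Q}\psi\le e^{-\eta N}$ satisfies $\mathbb E_{\mathbb P}\psi\to0$.*

**Step 3:** Any vector of positive contrast yields such a test once a few fresh samples are added. This joins the two lemmas.

**Theorem 1.** *Assume (A1) and (A2). There is $\alpha_*\in[0,\infty]$ such that $\rho(\alpha)>1$ for $\alpha>\alpha_*$ and $\rho(\alpha)\le1$ for $\alpha<\alpha_*$.*

*(a) If $\alpha>\alpha_*$, Algorithm 1 has $\Delta(\hat f)\ge\eta$ w.h.p., for some $\eta>0$. There is also an invariant test whose power tends to one and whose level is exponentially small, uniformly over all common covariances.*

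*(b) If $\alpha<\alpha_*$, every estimator $\tilde f$ has $\Delta(\tilde f)\to0$ on the randomly rotated instance, even if it knows the unrotated $\Sigma_1,\dots,\Sigma_M$. In particular, every equivariant estimator has $\Delta(\tilde f)\to0$ on the original instance.*

*Proof.* Take an estimator $\tilde f$ at ratio $\alpha$, and let $\alpha'>\alpha$ and $\eta>0$. At ratio $\alpha'$, compute $\tilde f$ from $N$ of the samples. On the remaining ones, compute the sample variance of the meta-feature in each condition. Reject if some ratio of these variances exceeds $1+\eta/2$.

Given $\tilde f$, the variances are scaled chi-square variables with order $p$ degrees of freedom. Hence the level is at most $e^{-cp}$ under every common covariance, and the conditional power tends to one on the event $\Delta(\tilde f)\ge\eta$. Averaging the test over feature rotations makes it invariant and preserves the level bound. The power of the averaged test is the original power on the randomly rotated instance.

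By Lemma 2, if $\Delta(\tilde f)\ge\eta$ with probability not tending to zero on that instance, then $\rho(\alpha')>1$. Applying this to Algorithm 1, Lemma 1 shows that $\rho(\alpha)>1$ implies $\rho(\alpha')>1$. So we may take $\alpha_*=\inf\{\alpha:\rho(\alpha)>1\}$.

Part (b) follows by choosing $\alpha'\in(\alpha,\alpha_*)$. Part (a) follows from Lemma 1 and the test above, with $\hat f$ computed at a ratio in $(\alpha_*,\alpha)$. ∎

**Corollary 1.** *Suppose also that $\max_i\Sigma_{ii}$ is bounded. Suppose the rows of $V$ are constant on each of a fixed number of disjoint groups and vanish elsewhere, and that the groups have total size $s=o(N/\log^2N)$. If $\alpha>\alpha_*$, then w.h.p. $\hat S$ is exactly a nonempty union of these groups. A single group is therefore recovered without error.*

*Proof.* Normalize $\hat f^T\Sigma\hat f=1$, and let $h=(\Sigma_m-\Sigma_{m'})\hat f$ for the selected pair. The proof of Lemma 1 gives $\hat f^Th\ge c$. Since $\|\hat f\|\le\sigma_0^{-1/2}$, we get $\|h\|_\infty\ge c'/\sqrt s$.

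Bernstein's inequality gives $e:=\|\hat h-h\|_\infty\le C\sqrt{\log N/n'}=o(s^{-1/2})$ w.h.p. The $|h_i|$ take boundedly many values, including zero, so the largest gap among the $|\hat h_i|$ exceeds $2e$. Such a gap cannot split a group, and all features outside the groups lie below it. ∎

## 4 Examples

Take two conditions with $\Sigma_B=\Sigma_A+vv^T$ and $v^T\Sigma_A^{-1}v=\beta$. Then
$$\operatorname{Var}_q(T)=\frac{q_Aq_B\beta^2}{(1+q_B\beta)^2}.$$

**Any background.** For $\alpha>1$, the function $r$ vanishes on an atom of $\mu$ of mass $1-1/\alpha$. If $\int r\,d\mu=1$, Cauchy–Schwarz gives $\operatorname{Var}_\mu(r)\ge\alpha-1$. Thus
$$\alpha_*\le 1+1/\operatorname{Var}_q(T). \tag{5}$$
The right side is the threshold of [9, 10], written in our variables.

**A white background.** Let $\Sigma_A=I$, so that $H=\delta_1$ and $\nu=\delta_{1+q_B\beta}$. Write $c=1/\alpha$ and $\tau=q_B\beta/\sqrt c$. With $x=1+c+2\sqrt c\cos\phi$,
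$$d\mu=\frac{2c\sin^2\phi}{\pi x}\,d\phi,\qquad r=\frac{x}{c\,|1-\tau e^{i\phi}|^2}.$$
For $\tau<1$, expanding in Chebyshev polynomials gives $\operatorname{Var}_\mu(r)=(1+q_B\beta)^2/(c-q_B^2\beta^2)$. For $\tau\ge1$ we have $\rho=\infty$. Hence $\alpha_*=1/(q_B\beta^2)$, which is the threshold for a known background [6].

For equal sample sizes, (5) requires $\beta^2+2\beta+2$ times as many samples. Adding $o(p)$ arbitrarily strong shared factors orthogonal to $v$ leaves $\alpha_*$ unchanged.

**A generic change in the precision matrix.** Let $H$ have compact support and moments $h_j$, and let $d\nu=\sigma\,dH/h_1$. This holds when $\Sigma^{-1}V$ points in a generic direction. The imaginary part of (2) gives $r(x)=\alpha x/h_1$. Since $\mu$ has mean $h_1/\alpha$ and variance $h_2/\alpha$,
$$\alpha_*=\frac{h_1^2}{h_2\operatorname{Var}_q(T)}.$$
Here the relevant dimension is the effective rank $ph_1^2/h_2$.

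## 5 Discussion and future work

The shared structure affects the problem only through the function $r$. Theorem 1 identifies the resulting limit and shows that not knowing which filter to apply does not move it.

The lower bound concerns a generic feature basis, so methods that exploit sparsity in the given coordinates may do better for small groups. The testing bound concerns exponentially small levels. We assume Gaussian data, and we do not determine the best achievable contrast above the threshold. Algorithm 1 is designed for an asymptotic guarantee and has not been evaluated on data.

## A Proof of Lemmas 1 and 2

### A.1 Preliminaries

**(F1) Sample covariance spectra [17, 18].** Under $\mathbb Q$, the spectral distribution of $G$ converges to $\mu$. For $z\in\mathbb C^+$, $g(z)$ is the unique solution of (2) in $\mathbb C^+$, and $g$ extends continuously to $\mathbb R\setminus\{0\}$. The measure $\mu$ consists of an atom $(1-1/\alpha)_+$ at zero and the density $\operatorname{Im}g/\pi$ on the open set $\mathcal D$.

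**(F2) Strong asymptotic freeness.** Let $(\Pi_m)$ and $(P_j)$ be finite resolutions of the identity in $\mathbb R^n$ whose ranks, divided by $n$, have positive limits. Let $O$ be Haar orthogonal. For each polynomial with matrix coefficients in the $\Pi_m$ and $OP_jO^T$, the normalized trace and the norm converge to their values in the reduced free product of the two limiting algebras.

The trace statement is in [19]. The norm statement follows from the strong convergence of a GOE matrix jointly with any strongly convergent deterministic family [20, §4.2], by a device similar to that of [21]. Take both resolutions diagonal, with proportional intersections. Let $\Gamma$ be a square Gaussian corner of a GOE matrix, and put $P_{\le j}=\sum_{i\le j}P_i$. The range projections of the matrices $\Gamma P_{\le j}$ are jointly distributed as the $OP_{\le j}O^T$. For $P_{\le j}\neq I$, each is w.h.p. a fixed continuous function of $\Gamma P_{\le j}\Gamma^T$, whose nonzero eigenvalues stay away from zero. Strong convergence passes to continuous functions and to matrix coefficients [22].

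**(F3) Alignment.** For real matrices $A,A'$ of the same shape,
$$\min_{O\text{ orthogonal}}\|OA-A'\|_F^2\le\|A^TA-A'^TA'\|_1 .$$
This is the Procrustes formula combined with the Powers–Størmer inequality [23].

### A.2 Auxiliary lemmas

Put $R=(G+I)^{-1}$ and $g_1=g(-1)$, and define
$$Y=\frac{X\Sigma^{-1}V}{\sqrt N},\qquad W=\frac{RXV}{\sqrt N},\qquad \Theta=\int\frac{\sigma g_1}{1+\sigma g_1}\,d\nu(\sigma)\succ0 .$$
Then $\|W\|\le\|V\|$. By (1),
$$X=\sqrt N\,YV^T+X_\perp, \tag{6}$$
where $X_\perp$ is independent of $Y$ and has i.i.d. Gaussian rows, with the same law under $\mathbb P$ and $\mathbb Q$. The rows of $\sqrt NY$ have covariance $T_m$ under $\mathbb P$ and $I$ under $\mathbb Q$.

**Lemma 3.** *Under $\mathbb P$ the following hold.*

*(a) $Y^T\Pi_mY\to q_mT_m$, and the spectral distribution of $G$ converges to $\mu$. The measures $J\mapsto Y^T1_J(G)Y$ converge weakly to a measure $\zeta$ of total mass $I$, with $\zeta(\{0\})=0$ and $\zeta=r\mu$ on $\mathcal D$.*

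*(b) $\|\Sigma^{1/2}X^TR\|\le C\sqrt N$ w.h.p.*

*(c) $W^TY\to\Theta$ and $Y^T(R-g_1)Y\to-g_1\Theta$.*

*Proof.* The first limit is the law of large numbers. The second follows from (F1), since (6) changes $X$ by bounded rank.

Fix $z\notin[0,\infty)$. Put $Z=X\Sigma^{-1/2}$ and $\mathsf M=Z^T(G-z)^{-1}Z/N$. We claim that for bounded deterministic vectors $u,u'$,
$$u^T\mathsf Mu'-u^Tg(I+g\Sigma)^{-1}u'\to0. \tag{7}$$
This is a version of [24], which we prove because $\Sigma$ may be unbounded.

Work first under $\mathbb Q$, with $\Sigma$ diagonal and $Z$ having columns $z_j$. By the Woodbury formula, the $\{i,j\}$ block of $\mathsf M$ is $(\operatorname{diag}(\sigma_i,\sigma_j)+A^{-1})^{-1}$. Here $A$ is the same block computed after deleting the terms $i,j$ from $G=\sum_l\sigma_lz_lz_l^T/N$. Independence and (F1) give $A\to gI_2$, uniformly in $i\ne j$.

Since $|\sigma+1/g|$ is bounded below for $\sigma\ge0$, we get $\mathsf M_{ij}-\delta_{ij}g/(1+\sigma_ig)\to0$ uniformly. The convergence also holds in $L^2$, because $|\mathsf M_{ij}|\le C\|z_i\|\|z_j\|/N$. Changing the signs of the $z_j$ shows that the entries $\mathsf M_{ij}$, $i<j$, are orthogonal in $L^2$. This proves (7) under $\mathbb Q$.

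The matrix $\mathsf M$ is a function of $X^TX$. By (6), its conditional law depends on $Y$ only through $Y^TY$, which tends to $I$ under both laws. So we can couple the two laws in such a way that, after a left rotation, $X$ and $Z$ change by $o(\sqrt N)$ in norm. The resolvent then changes by $o(1)$, because $\|(G-z)^{-1}X\|\le C\sqrt N$. Hence (7) holds under $\mathbb P$.

Applying (7) to the columns of $U$ gives
$$Y^T(G-z)^{-1}Y\to\int\frac{g(z)}{1+\sigma g(z)}\,d\nu(\sigma).$$
This is the Stieltjes transform of a measure $\zeta$ of mass $I$. It is bounded on the negative axis, so there is no atom at zero. It extends continuously to $\mathcal D$, with imaginary part $r\operatorname{Im}g$. This proves (a), and $z=-1$ gives the second limit in (c).

For (b), let $f=X^TRy/\sqrt N$ with $\|y\|\le1$. Then $\|f\|\le1$ and $\|Xf\|\le\sqrt N$. Choose a constant $L$ such that at most $n_1/4$ eigenvalues of $\Sigma$ exceed $L$. Write $f=f'+f''$, with $f'$ in the span of their eigenvectors and $f''$ orthogonal to it. Since $\Sigma_1$ is comparable to $\Sigma$, the standard singular value bounds for Gaussian matrices give w.h.p., uniformly in $y$,
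$$\|X^1f'\|\ge c\sqrt N\,\|\Sigma^{1/2}f'\|,\qquad \|X^1f''\|\le C\sqrt{NL}.$$
Thus $\|\Sigma^{1/2}f\|$ is bounded.

For the first limit in (c), split $V$ in the same way at a large continuity point $L$ of $\nu$. By (b), the upper part contributes $O(L^{-1/2})$. By (7), the lower part contributes the integral defining $\Theta$, restricted to $\sigma\le L$. Let $L\to\infty$. ∎

Call a partition $\{0\},(0,x_1],\dots,(x_t,\infty)$ *admissible* if $t\ge1$ and its cut points are rational points of $\mathcal D$. When $\alpha\le1$ we merge its first two cells. Every cell then has positive $\mu$-mass. By Lemma 3, together with $\operatorname{rank}G=\min(N,p)$ and $1_{\{0\}}(G)Y=0$,
$$\operatorname{rank}(P_j)/N\to\mu(I_j),\qquad Y^TP_jY\to\zeta(I_j).$$

A *filter* is a pair $(a,b)$ as in (4), on an admissible partition, with $\sum q_ma_m=0$ and $\int b\,d\mu=0$. Put $\hat a=\sum q_ma_m\otimes T_m$ and $\hat b=\int b\otimes d\zeta$. The noise and signal rates of the filter are
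$$\gamma=\operatorname{spr}\Big(\sum_m q_ma_m^{\otimes2}\cdot\int b^{\otimes2}d\mu\Big)^{1/2},\qquad\theta=\operatorname{spr}(\hat a\hat b).$$

**Lemma 4.** *Fix a filter and numbers $\gamma'>\gamma$ and $\kappa>\max(\gamma,\theta)$. There is $C$ such that the following hold under $\mathbb P$ for every fixed $\ell\ge1$.*

*(a) $\operatorname{tr}\mathbf B^\ell/N\to0$.*

*(b) W.h.p., $\mathbf B^\ell$ is within $C\gamma'^\ell$ in norm of a matrix of rank at most $C\ell$.*

*(c) W.h.p., $\|\mathbf B^\ell\|\le C\kappa^\ell$.*

*(d) With $A_m=(\Pi_m-q_m)(R-g_1)$,*
$$(I\otimes W^T)\,\mathbf B^\ell\,(I\otimes Y)\to(I\otimes\Theta)(\hat a\hat b)^\ell,$$
$$(I\otimes W^TA_m)\,\mathbf B^\ell\,(I\otimes Y)\to-q_mg_1\big(I\otimes\Theta(T_m-I)\Theta\big)(\hat a\hat b)^\ell .$$

*Proof.* **Decomposition.** Let $F_0$ be the column span of $Y$. Let $F_1$ be spanned by the columns of all $\Pi_mY$, and $F_2$ by those of all $P_jY$, $P_jW$ and $P_jRY$. These spaces have bounded dimension and contain $F_0$. The $\Pi_m$ preserve $F_1$, and the $P_j$ preserve $F_2$. Write $E_i$ for the projection onto $F_i$.

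Restrict the $\Pi_m$ to $F_1^\perp$, and add $F_1\ominus F_0$ to the range of the first one. This gives a resolution of the identity on $F_0^\perp$. Do the same with the $P_j$ and $F_2$. Define $\mathbf a'$ and $\mathbf b'$ from these resolutions, and let them vanish on $F_0$.

Call $\mathbf a$ and $\Pi_m-q_m$ letters of side 1, and $\mathbf b$ and $R-g_1$ letters of side 2. Each letter $x$ of side $i$ splits as $x=x'+x''$. Here $x'$ is supported on $F_0^\perp$, its blocks have trace $o(N)$, and $x''=E_ix''E_i$. For $R-g_1$, take $x'$ to be the compression to $F_0^\perp$.

By (6), we may replace $X$ by $OX$, where $O$ fixes $F_0$ and is conditionally Haar on $F_0^\perp$. Condition on the original $X$. All objects of side 1 are then fixed, and all objects of side 2 are rotated by $O$.

**Products of primed letters.** We bound these in the free product, as (F2) permits. On its Hilbert space, let $e_i$ project onto the words that begin on side $i$, so that $e_1e_2=0$. For $y$ on side $i$, $(1-e_i)y(1-e_i)$ equals the matrix-valued mean of $y$ times $1-e_i$. A centred letter therefore splits as $x=x^++x^0+x^-$, where
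$$x^+=e_ix(1-e_i),\qquad x^0=e_ixe_i,\qquad x^-=(x^+)^*.$$
In an alternating product, a factor of type $0$ or $-$ can only be followed by one of type $-$. So a product of length $n$ has at most $2n+1$ nonzero terms. Each consists of a string of type $+$, at most one factor of type $0$, and a string of type $-$.

For $S\succeq0$ we have $(x^+)^*Sx^+\preceq\Phi_x(S)$, where $\Phi_x(S)$ is the mean of $xSx$. The map $\Phi_a\Phi_b$ has spectral radius $\gamma^2$. Iterating, and absorbing the factor $2n+1$, shows that w.h.p.
$$\|\text{an alternating product of }n\text{ letters }\mathbf a',\mathbf b'\|\le C\gamma'^{\,n/2}. \tag{8}$$
The normalized trace of a nonempty such product tends to zero by freeness. Since $\mathbf B^\ell-(\mathbf a'\mathbf b')^\ell$ has rank $O(\ell)$, this proves (a) and (b).

**Mixed products.** Let $w$ be a nonempty alternating product of primed letters. Let $i$ and $j$ be the sides opposite to its first and last letters. We claim that
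$$\|E_iwE_j\|\to0,\qquad\|E_1E_2-E_0\|\to0. \tag{9}$$
It suffices to show that $u^TO_0c_1O_1\cdots c_tO_tu'\to0$ on $F_0^\perp$. Here $u,u'$ are fixed unit vectors, the $c_l$ are fixed and bounded with trace $o(N)$, and the $O_l$ alternate between $O$ and $O^T$.

Apply the factors from right to left, exposing $O$ only as needed, in the manner of [25]. At each stage $O$ is known to map a subspace $\mathcal V$ of bounded dimension onto some $\mathcal V'$, and it is conditionally Haar between their complements. Suppose the next factor is $O$ and the current vector has projection $o(1)$ on $\mathcal V$. Its image is $\beta e+o(1)$, with $\beta$ bounded and $e$ uniform on the unit sphere of $\mathcal V'^\perp$.

For the next matrix $c$, the vector $ce$ has projection $o(1)$ on $\mathcal V'$, and $e^Tce=o(1)$ by the trace condition. Hence $ce$ has projection $o(1)$ on $\mathcal V'+\mathbb Re$. This is the same hypothesis for the next factor $O^T$, so the argument continues. At the end $u^Te=o(1)$, which proves (9).

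Now expand $\mathbf B^\ell$ into primed and doubly primed letters. By (9), a term is negligible unless its doubly primed letters form a single run. Within a run we may insert $E_0$ between neighbours, again by (9). Since $Y^TY\to I$, the compressions of $\mathbf a$ and $\mathbf b$ to $F_0$ converge to $\hat a$ and $\hat b$. A run of length $n$ thus has norm at most $C\theta'^{\,n/2}$ w.h.p., for any $\theta'>\theta$. There are $O(\ell^2)$ remaining terms, so (8) gives (c).

In (d), the product starts on side 1, while $W=E_2W$ and $Y=E_0Y$. By (9), only the term with no primed letter survives. Its limit is $\lim W^TY$ times the product of the compressions to $F_0$. Lemma 3 evaluates these factors. ∎

For an admissible partition $\mathcal P$, let $r_{\mathcal P}=\zeta(I_j)/\mu(I_j)$ on $I_j$. We refine $\mathcal P$ along a sequence that exhausts the rational points of $\mathcal D$. Then $\int r_{\mathcal P}\,d\mu=I$, and $r_{\mathcal P}\to r$ almost everywhere with respect to $\mu$.

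If $\rho<\infty$, then $\zeta=r\mu$, and the convergence holds in $L^2(\mu)$ by martingale convergence. In that case
$$\text{the filter }(T-I,\ r_{\mathcal P}-I)\text{ has }\ \theta=\gamma^2\to\rho. \tag{10}$$

### A.3 Proof of Lemma 1

**A filter with $\theta>\gamma$.** If $1<\rho<\infty$, use (10).

If $\rho=\infty$, then $h_{\mathcal P}=\operatorname{tr}r_{\mathcal P}$ is unbounded in $L^2(\mu)$. Otherwise uniform integrability would give $r\in L^2(\mu)$ and $\int r\,d\mu=I$. Put $b_{\mathcal P}=(h_{\mathcal P}-k)/\|h_{\mathcal P}\|_2^2$. Along a subsequence, $b_{\mathcal P}\to0$ in $L^2(\mu)$, while $\int b_{\mathcal P}\,d\zeta\to S$ with $S\succeq0$ and $\operatorname{tr}S=1$.

The function $\phi(x)=g_1-1/(1+x)$ satisfies $\int\phi\,d\mu=0$ and $\int\phi\,d\zeta=g_1\Theta\succ0$. Replace $\phi$ by its supremum on each cell of a fine admissible partition, and centre the result. This gives a scalar step function $b_0$ with $S_0=\int b_0\,d\zeta\succ0$.

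By (A1), choose $m$ such that $A=q_m(T_m-I)$ satisfies $AS\ne0$. Use the scalar filter $a_{m'}=\delta_{mm'}-q_m$ and $b=b_0+tb_{\mathcal P}$. As $\mathcal P$ is refined, $\gamma$ tends to a limit independent of $t$, and $\theta\to\operatorname{spr}(A(S_0+tS))$. Moreover,
$$k\operatorname{spr}\big(A(S_0+tS)\big)^2\ge\operatorname{tr}\big[(A(S_0+tS))^2\big]\ge t\operatorname{tr}(AS_0AS),$$
and the last trace is positive. A large $t$ gives $\theta>\gamma$.

In both cases, continuity of the rates lets us take the filter to be the centring of one with rational entries.

**The subspace $\mathcal F$ contains a vector of positive contrast.** Fix $\gamma'\in(\gamma,\theta)$ and a large constant $\ell$. The algorithm eventually uses this filter and this power. Setting aside $o(N)$ rows changes no limit, and empirical centring changes $\mathbf B$ by $o(1)$.

Choose a unit vector $s$ with $\|(\hat a\hat b)^\ell s\|\ge\theta^\ell$. Let $x\in\mathbb R^k$ be the largest of the $d$ blocks of $(\hat a\hat b)^\ell s$, so that $\|x\|\ge\theta^\ell/\sqrt d$. By Lemma 4(b), the corresponding block of $\mathbf B^\ell(I\otimes Y)s$ is within $O(\gamma'^\ell)$ of some $y\in\mathcal E$ w.h.p.

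By (A1), there is $m$ such that $u=(T_m-I)\Theta x$ has $\|u\|\ge c\|x\|$. The vectors $f_1=X^TRy/\sqrt N$ and $f_2=X^TRA_my/\sqrt N$ lie in $\mathcal F$. Lemma 4(d) gives, w.h.p. and with constants independent of $\ell$,
$$V^Tf_1=\Theta x+O(\gamma'^\ell),\qquad V^Tf_2=-q_mg_1\Theta u+O(\gamma'^\ell).$$
Therefore
$$f_2^T(\Sigma_m-\Sigma)f_1=-q_mg_1\,u^T\Theta u+O\big(\gamma'^\ell\|x\|+\gamma'^{2\ell}\big).$$
For $\ell$ large enough, the first term dominates and the expression is bounded away from zero.

By Lemma 3(b), both $f_i^T\Sigma f_i$ are bounded. By polarization, one of $f=f_1\pm f_2$ satisfies $|f^T(\Sigma_m-\Sigma)f|\ge c'f^T\Sigma f$. Since $\Sigma$ is an average of the $\Sigma_m$, the contrast of $f$ is bounded away from zero.

**Selection.** The space $\mathcal F$ is independent of the first batch and has dimension $O(\log^3N)=o(n')$. Hence $f^T\hat\Sigma_mf/f^T\Sigma_mf\to1$ uniformly over $f\in\mathcal F\setminus\{0\}$, for every $m$. The selected vector and pair thus have a population variance ratio of at least $1+\eta$ w.h.p. ∎

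### A.4 Proof of Lemma 2

Fix a small $\delta>0$. We prove that
$$\mathbb E_{\mathbb P}\psi\le o(1)+e^{C\sqrt\delta N}\,(\mathbb E_{\mathbb Q}\psi)^{1/2}, \tag{11}$$
where $C$ does not depend on $\delta$. The lemma follows by taking $\delta$ small.

**A subcritical filter.** Take $a=(1-\delta)(T-I)$ and $b=(1-\delta)(r_{\mathcal P}-I)$. By (10), for a fine enough $\mathcal P$ both rates are below one, and $\int\|r-I-b\|_1d\mu\le C\delta$. Also $I+b\succeq\delta I$, and the $I+a_m$ are bounded below independently of $\delta$.

**Splitting off noise.** For small $\epsilon>0$, write $X=X^\epsilon+\sqrt\epsilon\,\Gamma$. Here $\Gamma$ is standard Gaussian, and the independent matrix $X^\epsilon$ has row covariances $\Sigma_m-\epsilon I$, or $\Sigma-\epsilon I$ under $\mathbb Q$. This is again an instance of (1), with
$$V^\epsilon=VS_\epsilon^{-1/2},\qquad T_m^\epsilon-I=S_\epsilon^{1/2}(T_m-I)S_\epsilon^{1/2},\qquad S_\epsilon=V^T(\Sigma-\epsilon I)^{-1}V .$$
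It satisfies (A1) and (A2), and its limiting parameters converge to the original ones as $\epsilon\to0$.

Fix $x\in\mathcal D$. As a function of $g\in\mathbb C^+$, the right side of (2) for the new instance converges locally uniformly to the original one. Take a small disc around $g(x)$. By Rouché's theorem and the uniqueness in (F1), it contains $g^\epsilon(x+iy)$ for all small $\epsilon,y>0$. Hence $g^\epsilon(x)\to g(x)$ and $r^\epsilon(x)\to r(x)$. Since $\zeta=r\mu$, Scheffé's lemma shows that $\mu^\epsilon\to\mu$ and $\zeta^\epsilon\to\zeta$ in total variation.

Recentre $b$ with respect to $\mu^\epsilon$, and fix $\epsilon$ small enough. Then $(a,b)$ is a filter for the new instance, both its rates are below one, $I+b\succ0$, and
$$\|T_m^\epsilon-I-a_m\|\le C\delta,\qquad\|\zeta^\epsilon-(I+b)\mu^\epsilon\|_{TV}\le C\delta. \tag{12}$$

From now on we work with the new instance and drop the superscript. Put $\bar\psi(X)=\mathbb E_\Gamma\psi(X+\sqrt\epsilon\,\Gamma)$. This test is invariant and has the same level and power as $\psi$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
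$$\bar\psi(X)\le\bar\psi(X')^{1/2}\exp\big(\|X-X'\|_F^2/2\epsilon\big). \tag{13}$$

**A determinant.** By Lemma 4(c), $\|\mathbf B^\ell\|\le1/2$ w.h.p. for some fixed $\ell$. Together with Lemma 4(a), this gives
$$\log\det(I-\mathbf B)=-\sum_{j\ge1}\operatorname{tr}\mathbf B^j/j=o(N).$$
For $t\in[0,1]$, the symmetric matrix $K_t=(I+t\mathbf a)^{-1}+(I+\mathbf b)^{-1}-I$ satisfies
$$(I+t\mathbf a)\,K_t\,(I+\mathbf b)=I-t\mathbf B. \tag{14}$$
So w.h.p. every $K_t$ is invertible. Since $K_0\succ0$, it follows that $K_1\succ0$. Thus the event
$$\mathcal G=\{K_1\succ0,\ \det(I-\mathbf B)\ge e^{-\delta N}\}$$
has $\mathbb P(\mathcal G)\to1$. It depends on $X$ only through the projections $P_j$.

Regard $N\times k$ matrices as vectors in $\mathbb R^k\otimes\mathbb R^N$. By (6), $d\mathbb P/d\mathbb Q=\Lambda(Y)$, where
$$\Lambda(Y)=\det(D)^{-1/2}\exp\Big(-\frac N2\big\langle Y,(D^{-1}-I)Y\big\rangle\Big),\qquad D=\sum_mT_m\otimes\Pi_m .$$
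Define $\Lambda_*$ in the same way with $I+\mathbf a$ in place of $D$. If $Z\sim N(0,(I+\mathbf b)/N)$, Gaussian integration and (14) give, on $\mathcal G$,
$$\mathbb E_Z\Lambda_*(Z)=\det(I-\mathbf B)^{-1/2}\le e^{\delta N/2}. \tag{15}$$

**Narrow spectral windows.** Choose $L$ beyond the last cut point, with $\operatorname{tr}\zeta((L,\infty))<\delta$. Divide $(0,L]$ into finitely many windows $J_i=(u_i,u_{i+1}]$ that refine $\mathcal P$. We require that no endpoint is an atom of $\zeta$, and that
$$\sum_i(\sqrt{u_{i+1}}-\sqrt{u_i})^2\le\epsilon\delta .$$
Write $P_J=1_J(G)$, where $J$ ranges over these windows, $\{0\}$ and $(L,\infty)$. Let $\mathcal H$ be the event that $\|Y\|_F^2\le2k$, that $\|P_{(L,\infty)}Y\|_F^2\le\delta$, and that
$$\sum_J\Big\|Y^TP_JY-\frac{\operatorname{rank}P_J}{N}(I+b_J)\Big\|_1\le C\delta. \tag{16}$$
By Lemma 3 and (12), $\mathbb P(\mathcal H)\to1$. This event is invariant under left rotations of $X$.

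Fix $X\in\mathcal H$. Let $\Omega$ act as an independent Haar rotation on the range of each $P_{J_i}$, and as the identity elsewhere. We claim that, for every orthogonal $O$ with $OX\in\mathcal G$,
$$\mathbb E_\Omega\Lambda(O\Omega Y)\le e^{C\sqrt\delta N}. \tag{17}$$

To see this, draw $Z$ as in (15) for the matrix $X$. For large $N$, with probability at least $1/2$, it satisfies (16) in place of $Y$. In that case (F3), applied in each window, gives a rotation $\Omega_0$ of the same block form with $\|\Omega_0Y-Z\|_F^2\le C\delta$. The two unrotated cells contribute $O(\delta)$, because $Y$, and hence $Z$, has mass $O(\delta)$ there. By Haar invariance and (12),
$$\mathbb E_\Omega\Lambda(O\Omega Y)=\mathbb E_\Omega\Lambda(O\Omega\Omega_0Y)\le e^{C\sqrt\delta N}\,\mathbb E_\Omega\Lambda_*(O\Omega Z).$$
Now average over these $Z$. Since $\Omega Z$ has the law of $Z$, inequality (15) for $OX$ gives (17).

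**The test barely notices the rotation.** Given $\Omega$, choose an orthogonal $Q$ of the same block form with $Q^TY=\Omega Y$. In each window it needs to move only the span of the columns of $P_{J_i}Y$ and $P_{J_i}\Omega Y$. So we may take $Q-I$ to have rank at most $2k$ there.

Write $X=SX_0$, with $S=(XX^T)^{1/2}$ and $X_0=S^+X$, and put $X'=QSQ^TX_0$. As $Q$ preserves the range of $S$, we have $X'X'^T=QXX^TQ^T$.

On the $i$-th window, $S$ is within $\frac12\sqrt N(\sqrt{u_{i+1}}-\sqrt{u_i})$ of a scalar, and $QSQ^T-S$ has rank at most $4k$. Therefore $\|X'-X\|_F^2\le4kN\epsilon\delta$. By (13) and the invariance of $\bar\psi$, for every orthogonal $O$,
$$\bar\psi(OX)\le e^{2k\delta N}\,\bar\psi(OQX)^{1/2}. \tag{18}$$
Also $OX\in\mathcal G$ if and only if $OQX\in\mathcal G$, because $Q$ commutes with the $P_j$.

**Conclusion.** Let $O$ be Haar on the orthogonal group of $\mathbb R^N$, under which $\mathbb Q$ is invariant. Apply (18), substitute $OQ^T$ for $O$, and then apply (17):
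$$\begin{aligned}
\mathbb E_{\mathbb P}[1_{\mathcal H}1_{\mathcal G}\bar\psi]
&=\mathbb E_{\mathbb Q}\mathbb E_O\big[1_{\mathcal H}(X)\,\Lambda(OY)\,(1_{\mathcal G}\bar\psi)(OX)\big]\\
&\le e^{2k\delta N}\,\mathbb E_{\mathbb Q}\mathbb E_\Omega\mathbb E_O\big[1_{\mathcal H}(X)\,\Lambda(OY)\,(1_{\mathcal G}\bar\psi^{1/2})(OQX)\big]\\
&=e^{2k\delta N}\,\mathbb E_{\mathbb Q}\mathbb E_O\big[1_{\mathcal H}(X)\,(1_{\mathcal G}\bar\psi^{1/2})(OX)\,\mathbb E_\Omega\Lambda(O\Omega Y)\big]\\
&\le e^{C\sqrt\delta N}\,\mathbb E_{\mathbb Q}\bar\psi^{1/2}.
\end{aligned}$$
Jensen's inequality and $\mathbb P(\mathcal G\cap\mathcal H)\to1$ give (11). ∎
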